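\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\qed}{\hfill{$\rule{6pt}{6pt}$}}
\newenvironment{proof}{\noindent{\bf Proof}:}{\qed\medskip}

\newcommand{\E}{{\mathbb{E}}}
\newcommand{\F}{{\mathbb{F}}}
\newcommand{\C}{{\bf{C}}}
\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\cX}{{\mathcal{X}}}

\title{\bf Lower bounds for $q$-probe smooth codes of constant symbol rate over large alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\C:\Sigma^n\to\Gamma^m$ be a code, not necessarily linear, from which
any message symbol can be recovered with constant probability by $q$
non-adaptive probes, no position being probed with probability more than
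$c/m$. Here $q$ and $c$ are constants. Over large alphabets the quantum
and spectral arguments give nothing, and the best lower bound on $m$ known
to us has the exponent $q/(q-1)$ of Katz and Trevisan.

We improve this exponent at every constant symbol rate. If
$|\Sigma|\ge|\Gamma|^R$ for a constant $0<R<q-1$, and
$|\Sigma|\ge n^{\Omega(1)}$, then
$m\ge n^{1+1/(q-1-R)}/(\log n)^{O(1)}$. If $\Gamma=\Sigma$, $q\ge3$ and the
error is a constant below $1/2$, then $m\ge n^{(q-1)/(q-2)-o(1)}$ whatever
the size of $\Sigma$. For three probes this is a near-quadratic bound,
which over large alphabets was known only for linear codes.

The proof extends Jain's entropy argument for two probes. We also find the
limit of such arguments. For rational $R$ and error-free, perfectly smooth
decoders, Shannon's inequalities on the message and code symbols prove the
exponent $1+1/(q-1-R)$, and all information inequalities in $n^{o(1)}$
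variables together prove no larger one.
\end{abstract}

\section{Introduction}
We use the smooth codes of Katz and Trevisan~\cite{KT}, with arbitrary
finite alphabets for the message and for the code word.

\begin{definition}
\label{def:smooth}
Let $q$ be an integer, $c\ge1$ and $0\le\epsilon<1$. A map
$\C:\Sigma^n\to\Gamma^m$, with $|\Sigma|,|\Gamma|\ge2$, is a
$(q,c,\epsilon)$ smooth code if some probabilistic algorithm $\cA$ has the
following properties for all $x\in\Sigma^n$ and $i\in[n]$.
\begin{enumerate}
\item $\Pr[\cA(\C(x),i)=x_i]\ge1-\epsilon$.
\item Each position is read by $\cA(\C(x),i)$ with probability at most $c/m$.
\item $\cA$ reads at most $q$ positions, chosen non-adaptively.
\end{enumerate}
The symbol rate of $\C$ is $\log|\Sigma|/\log|\Gamma|$.
\end{definition}
{\bf Remark: } A non-adaptive locally decodable code that tolerates a
$\delta$ fraction of corruptions is smooth with $c=q/\delta$ and the same
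error~\cite{KT}. So our lower bounds apply to these codes too.
\medskip

At constant symbol rate, the sampling argument of~\cite{KT} gives
$m=\Omega(n^{q/(q-1)})$ over all alphabets. Much more is known for binary
codes. Kerenidis and de Wolf~\cite{KdW} used quantum arguments to prove an
exponential bound for two probes and better polynomial bounds for more
probes. The exponent $q/(q-2)$ is now known for every
$q\ge3$~\cite{KdW,AGKM,BHKL,JM}. These proofs lose a power of the alphabet
size, and they are empty once that size is a large power of $n$. For
\emph{linear} three-probe codes, Woodruff~\cite{Woo} proved a quadratic
bound over every field. Sun and Jafar~\cite{SJ} found the largest symbol
rate of a perfectly smooth error-free code, which tends to $q-1$, and showed
that codes attaining it exactly have length at least $q^n$. For general codes
over large alphabets, at a fixed symbol rate below $q-1$, we know of no
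earlier improvement on the exponent of~\cite{KT}.

Jain~\cite{Jain} gave an entropy proof of the exponential bound for binary
two-probe codes with error $O(1/n^2)$. He hoped that it would extend to
constant error and to more probes. Bhattacharyya, Gopi and Tal~\cite{BGT}
later remarked that it seems to work only for binary codes. We show that over
large alphabets it extends in both of the directions he proposed. Write
$$\kappa=\kappa(q,R)=1+\frac1{q-1-R}.$$

\begin{theorem}
\label{thm:main}
Fix $q\ge2$, $c\ge1$, $\epsilon<1$ and $0<R<q-1$, and let $n$ be large. Let
$\C:\Sigma^n\to\Gamma^m$ be a $(q,c,\epsilon)$ smooth code of symbol rate at
least $R$. Then
$$m\ge n^{\kappa-O(\beta)},\qquad\mbox{where }\
\beta=\frac{\log\log n}{\log\min(n,|\Sigma|)}.$$
For adaptive decoders the same holds with $\beta+\log n/\log|\Sigma|$ in
place of $\beta$. The implied constant and the threshold for $n$ depend only
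on $q,c,\epsilon,R$.
\end{theorem}

The loss $n^{O(\beta)}$ is polylogarithmic when $|\Sigma|\ge n^{\Omega(1)}$.
The exponent $\kappa$ tends to that of Katz and Trevisan as $R\to0$, and to
infinity as $R\to q-1$. For $R=1$ a known spectral bound covers the small
alphabets, so the restriction on $|\Sigma|$ disappears.

\begin{theorem}
\label{thm:all}
Fix $q\ge3$, $c\ge1$ and $\epsilon<1/2$, and let $n$ be large. For every
alphabet $\Sigma$, a non-adaptive $(q,c,\epsilon)$ smooth code
$\C:\Sigma^n\to\Sigma^m$ has
$$m\ge n^{\frac{q-1}{q-2}}\cdot2^{-O(\sqrt{\log n\log\log n})},$$
with constants independent of $\Sigma$. In particular $m\ge n^{2-o(1)}$ for
three probes.
\end{theorem}

Our last result says how far entropy calculations can go. It concerns
functions that look like the entropy function of an error-free code, measured
in units of $\log|\Sigma|$.

\begin{definition}
A $(q,R)$ pseudo-code of length $m$ consists of partitions $M_1,\dots,M_n$ of
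$[m]$ into $q$-sets, and a function $h$ on the subsets of
$\{X_1,\dots,X_n,Y_1,\dots,Y_m\}$, such that
$$h(X_I)=|I|,\quad h(X_{[n]}Y_{[m]})=n,\quad h(Y_u)\le1/R,\quad
h(X_iY_e)=h(Y_e)$$
for all $I\subseteq[n]$, $u\in[m]$, $i\in[n]$ and $e\in M_i$. It is
$K$-consistent if for any subsets $A_1,\dots,A_K$ there are random variables
$T_1,\dots,T_K$ and $\lambda>0$ with $H(T_J)=\lambda\,h(\bigcup_{j\in J}A_j)$
for all $J\subseteq[K]$.
\end{definition}

A $K$-consistent $h$ obeys every valid homogeneous information inequality in
$K$ variables, where a variable may stand for any group of symbols. The basic
Shannon inequalities need only $K=3$.

\begin{theorem}
\label{thm:limit}
Fix $q\ge2$ and a rational $0<R<q-1$, and let $n$ be large.
\begin{enumerate}
\item Every $3$-consistent $(q,R)$ pseudo-code has length at least
$n^\kappa/(\log n)^{O(1)}$.
\item For every $K$ there is a $K$-consistent $(q,R)$ pseudo-code of length
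$O(Kn^\kappa\log^2n)$.
\end{enumerate}
\end{theorem}

The argument of~\cite{Jain} uses the code alphabet only through
$H(Y_u)\le1$. For three probes, arguments of that kind therefore reach the
exponent $2$ and stop there.

Several ideas below come from earlier work. Revealing message symbols so that
a set of predictable positions grows is from~\cite{Jain}. Revealing a random
set of positions is from~\cite{KT,Woo}. Dvir, Gopi, Gu and
Wigderson~\cite{DGGW} showed that $(q-1)/(q-2)$ is the exact exponent for
spanning arguments about locally \emph{correctable} codes, also using random
matchings for the barrier. For $q=2$, the exponent $\kappa$ agrees with the
threshold for small dense subgraphs of Janzer, Methuku and Nagy~\cite{JMN},
and our choice of revealed positions resembles the balanced trees of Bukh and
Conlon~\cite{BC}. The closure argument for Theorem~\ref{thm:limit} follows
Hrushovski's use of predimension~\cite{Hru}.

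\section{Preliminaries}
Logarithms are to the base $2$ unless marked. We write $s=|\Sigma|$, $r=1/R$
and $\ell=\log n$. Implied constants depend only on $q,c,\epsilon,R$, and $n$
is large in terms of these. Repeating every code symbol the same number of
times, and reading a random copy, preserves Definition~\ref{def:smooth}.

Let $\cX\subseteq\Sigma^n$ be a non-empty set of messages that agree on the
coordinates in $F$. The {\em deficiency} of $(\cX,F)$ is
$n-|F|-\log_s|\cX|$. Keeping a $\theta$ fraction of $\cX$ adds
$\log_s(1/\theta)$ to it. Adding a set $I$ to $F$, and keeping the messages
with the most common value of $x_I$, does not increase it. The next fact is
the density-restoring step of~\cite{GLMWZ}.

\begin{fact}
\label{fact:dense}
Let $(\cX,F)$ have deficiency at most $d$, and let $\gamma>0$. By fixing at
most $d/\gamma$ further coordinates we can obtain $(\cX_1,F_1)$, of no larger
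deficiency, such that for all $I\subseteq[n]\setminus F_1$ and $a\in\Sigma^I$,
\begin{equation}
\label{eqn:dense}
\Pr_{x\in\cX_1}[x_I=a]\le s^{-(1-\gamma)|I|}.
\end{equation}
\end{fact}
\begin{proof}
Take a maximal $J\subseteq[n]\setminus F$, possibly empty, such that some value
of $x_J$ has probability at least $s^{-(1-\gamma)|J|}$, and fix that value.
Maximality gives (\ref{eqn:dense}). The other statements follow from
$s^{-(1-\gamma)|J|}|\cX|\le|\cX_1|\le s^{n-|F|-|J|}$.
\end{proof}

If $B$ is binomial with mean $M>0$, then $\E B^2\le M^2+M$, and the
Paley--Zygmund inequality gives
\begin{equation}
\label{eqn:pz}
\Pr[B\ge M/2]\ge\min(M,1)/8.
\end{equation}

For small alphabets in Theorem~\ref{thm:all} we use a theorem of Bri\"et and
Gopi.

\begin{fact}[\cite{BG}]
\label{fact:bg}
Let $\psi_1,\dots,\psi_n$ be multilinear polynomials in $N$ variables, of
degree at most $q$ and with coefficients in $\{0,1\}$. Suppose each variable
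occurs in at most $t$ monomials of each $\psi_i$. Then for independent
standard Gaussians $g_i$,
$$\E\max_{\xi\in\{0,1\}^N}\sum_ig_i\psi_i(\xi)
=O\Big(Nt\sqrt{nN^{1-1/\lceil q/2\rceil}\log N}\Big).$$
\end{fact}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:main}
Here is the idea, for an error-free code with $m\approx n^{1+\alpha}$. Suppose
that $n^\nu$ positions each have entropy at most $w$, given what has been
revealed so far. Reveal a random $n^{-\alpha}$ fraction of the code word. About
$n^{\nu+1-j\alpha}$ decoding tuples pass through our positions and have $j$
other positions revealed. Revealing the message symbol that such a tuple decodes
leaves it with entropy about $w+(q-1-j)r-1$ at most. For the right $j$ these
tuples supply almost as many distinct positions, since otherwise one code symbol
would carry information about too many message symbols. Whatever $j$ is, the
quantity $w-r\nu/\alpha$ changes by $(q-1)r-r/\alpha-1$. This is negative when
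$1+\alpha<\kappa$, so repeating the step makes an entropy negative.

With errors, the useful tuples depend on the message. We therefore replace
entropies by the sizes of lists of possible symbols. We begin by extracting
matchings, as in~\cite{KT}. An {\em edge} $e$ has a colour $i(e)\in[n]$, a set
$V(e)$ of $q$ positions and a function $f_e:\Gamma^{V(e)}\to\Sigma$.

\begin{lemma}
\label{lem:normal}
For large $m$ there are a constant $\delta>0$, a family $E$ of edges and a set
$\cX_0$ of at least $\delta s^n$ messages with the following properties.
\begin{enumerate}
\item Each position lies in at most one edge of each colour, or in at most $m^q$
if the decoder is adaptive.
\item Each $x\in\cX_0$ has a set $P(x)$ of at least $\delta m$ positions and a
family $E(x)\subseteq E$ of edges inside $P(x)$. Every $e\in E(x)$ satisfies
$f_e(\C(x)_{V(e)})=x_{i(e)}$. Edges of $E(x)$ with the same colour are disjoint,
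and every position of $P(x)$ lies in at least $\delta n$ edges of $E(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Add probes at random unread positions so that exactly $q$ distinct positions are
read. This increases $c$ by at most $2q$. Let $\eta=1-\epsilon$. For each $i$ draw
$t=\lfloor\eta m/(2qc)\rfloor$ independent coin sequences for the decoder. On
$\C(x)$, call one of these runs {\em isolated} if it shares no position with
another run for the same $i$. A run fails to be isolated with probability at most
$tqc/m\le\eta/2$. So it is correct and isolated with probability at least
$\eta/2$. By averaging, we can fix the coins so that an $\eta/4$ fraction of the
messages have at least $\eta tn/4$ correct isolated runs. These messages form
$\cX_0$.

For a non-adaptive decoder, isolation does not depend on $x$, and $E$ is the family
of isolated runs. For an adaptive decoder, $E$ has an edge for each coin sequence
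and each $q$-set of positions. Its function simulates the run, and returns a
default value if the run leaves the set. This gives Part 1.

Choose $\delta\le\eta/4$ with $2\delta m\le\eta t/4$. For $x\in\cX_0$, start with
the edges of its correct isolated runs. Repeatedly delete a position lying in fewer
than $\delta n$ of them, together with its edges. At least $\delta nm$ edges remain.
Each position lies in at most $n$ of them, so at least $\delta m$ positions remain.
\end{proof}

Next we set the parameters. Let $\Delta=1$ in the non-adaptive case and
$\Delta=n^{q\kappa}$ in the adaptive case. Let $\gamma$ be the least number with
\begin{equation}
\label{eqn:gamma}
n^\gamma\ge\ell^{20}\qquad\mbox{and}\qquad s^\gamma\ge\ell^{20}\Delta .
\end{equation}
Then $\gamma\ge1/\ell$, and we must show that $m\ge n^{\kappa-O(\gamma)}$. Put
$G=32(1+rq)\gamma$. If $G>1$ this bound is trivial for a large implied constant, so
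assume $G\le1$. Let
$$\alpha=\frac1{q-1-R+RG},\qquad p=n^{-\alpha}.$$
Then $1/\alpha\le q$, $\ \kappa-O(\gamma)\le1+\alpha\le\kappa$, and
\begin{equation}
\label{eqn:gain}
(q-1)r-r/\alpha=1-G.
\end{equation}
Suppose for a contradiction that $m\le n^{1+\alpha-\gamma}$. By repeating symbols
we may assume that $m\ge n^{1+\alpha-\gamma}/2$. Apply Lemma~\ref{lem:normal}. Note
that $pm\le n/\ell^{20}$, that $|\Gamma|\le s^r$, and that each position lies in at
most $n\Delta$ edges of $E$.

\begin{definition}
\label{def:stage}
A stage of order $k\ge0$ consists of a non-empty set $\cX\subseteq\cX_0$ of
messages that agree on a set $F\subseteq[n]$, a list $L\subseteq[m]\times\Gamma$ and
an integer $N\ge1$, such that:
\begin{enumerate}
\item $|F|\le3kn/\ell^2$, and $(\cX,F)$ has deficiency at most $(k+1)n/\ell^{10}$.
\item For each $x\in\cX$, at least $N$ positions $v\in P(x)$ have $(v,\C(x)_v)\in L$.
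\item At most $Ns^{2(k+1)\gamma}$ positions occur in $L$.
\item The numbers $\nu=\log_nN$ and $w=\log_s(|L|/N)$ satisfy
\begin{equation}
\label{eqn:pot}
w-r(\nu-1)/\alpha\le G/4-kG/2.
\end{equation}
\end{enumerate}
\end{definition}

In any stage $w\ge0$ and $\nu\le1+\alpha$. So the left side of (\ref{eqn:pot}) is
at least $-r$, and
\begin{equation}
\label{eqn:order}
k\le2r/G+1/2.
\end{equation}
By the choice of $G$, this implies $k+2\le\ell$ and $(2k+3)\gamma\le1/2$.

Fix a stage of order $k$. We will build one of order $k+1$. Let
$$j=\min(q-1,\lfloor\nu/\alpha\rfloor),\qquad\mu=Np^j\ge1.$$
If $j<q-1$ then $\nu<(j+1)\alpha$, so (\ref{eqn:pot}) and (\ref{eqn:gain}) give
\begin{equation}
\label{eqn:cheap}
w+(q-2-j)r\le(q-1)r-r/\alpha+G/4=1-3G/4.
\end{equation}

A {\em flag} is an edge of $E$ with one of its positions chosen as the {\em root}.
In each flag designate $j$ other positions as {\em leaves}. Also designate a
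{\em head}: a position that is neither the root nor a leaf if $j<q-1$, and the root
if $j=q-1$. Given $S\subseteq[m]$, a flag {\em survives} if all its leaves lie in $S$.

For each $x\in\cX$ choose $N$ positions as in Part 2 of Definition~\ref{def:stage}.
For every edge of $E(x)$ that contains one of them, choose one such position as the
root. The resulting flags are {\em true for $x$}. The first claim says that a small
$S$ keeps many true flags, and about the expected number of all flags.

\begin{claim}
\label{claim:sample}
There is a set $S$ of $O(n/\ell^{20})$ positions such that:
\begin{enumerate}
\item For a constant fraction of the $x\in\cX$, there are $\Omega(n)$ colours that
each have $\Omega(\mu)$ surviving flags true for $x$.
\item At most $n\mu s^{(2k+3)\gamma}$ surviving flags have a root that occurs in $L$.
\item There are at most $n\mu s^{w+\gamma}$ pairs consisting of a surviving flag,
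with root $v$, and a symbol $a$ with $(v,a)\in L$.
\end{enumerate}
\end{claim}
\begin{proof}
Put each position in $S$ independently with probability $p$. Fix $x$ and let
$\delta'=\delta/(2q)$. There are at least $2\delta'nN$ true flags, and at most $N$ of
any colour. Hence at least $\delta'n$ colours have at least $\delta'N$ true flags. The
true flags of one colour are disjoint, so for each of these colours the number that
survive is binomial with mean at least $\delta'\mu\ge\delta'$. By (\ref{eqn:pz}), the
expected fraction of colours with at least $\delta'\mu/2$ surviving true flags is at
least $\rho=\delta'^2/8$. This fraction is thus at least $\rho/2$ with probability at
least $\rho/2$.

The expectations of $|S|$ and of the counts in Parts 2 and 3 are at most $pm$,
$\ \Delta n\mu s^{2(k+1)\gamma}$ and $\Delta n\mu s^w$. Each count exceeds $12/\rho$
times its bound with probability at most $\rho/12$, and $12\Delta/\rho\le s^\gamma$.
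So for each $x$, all four events hold with probability at least $\rho/4$. Averaging
over $x$ gives $S$.
\end{proof}

Keep the messages of Part 1, and among them those with the most common value of
$\C(x)_S$. This adds $r|S|+O(1)=O(n/\ell^{20})$ to the deficiency, which therefore stays
below $n/\ell^9$. Fact~\ref{fact:dense} now gives $(\cX_1,F_1)$ satisfying
(\ref{eqn:dense}), with $|F_1|\le|F|+n/\ell^8=O(n/\ell)$. Call the colours outside
$F_1$ {\em free}.

A {\em candidate} is a surviving flag $(e,v)$ of free colour, together with an
assignment $z\in\Gamma^{V(e)}$ that has $(v,z_v)\in L$ and agrees on the leaves with
the common value of $\C(x)_S$. The set of candidates does not depend on $x$. A candidate
{\em fits} $x$ if $f_e(z)=x_{i(e)}$. Every surviving flag of free colour that is true
for $x\in\cX_1$ gives a candidate that fits $x$, by taking $z=\C(x)_{V(e)}$.

The next claim says that knowing the decoded symbol removes almost one unit of
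uncertainty.

\begin{claim}
\label{claim:few}
For at least $3/4$ of the $x\in\cX_1$, at most $4n\mu s^{w+(q-1-j)r-1+2\gamma}$
candidates fit $x$.
\end{claim}
\begin{proof}
A flag has $q-1-j$ positions other than its root and leaves. By
Claim~\ref{claim:sample} there are at most $n\mu s^{w+\gamma+(q-1-j)r}$ candidates. By
(\ref{eqn:dense}) each fits with probability at most $s^{-1+\gamma}$. Now apply
Markov's inequality.
\end{proof}

We now show that true flags rarely share a head.

\begin{claim}
\label{claim:heads}
There are numbers $d_u\ge0$ with $\sum_{u\in[m]}d_u\le3n\mu/\ell^{20}$ such that the
following holds for at least $3/4$ of the $x\in\cX_1$. Every position $u$ is the head of
at most $\ell^3+d_u$ surviving true flags of free colour.
\end{claim}
\begin{proof}
Let $b_u$ be the maximum over $a\in\Gamma$ of the number of candidates with head $u$ and
$z_u=a$. If $j<q-1$, then Part 3 of Claim~\ref{claim:sample} and (\ref{eqn:cheap}) give
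$$\sum_ub_u\le n\mu s^{w+\gamma+(q-2-j)r}\le n\mu s^{1-G/2}.$$
If $j=q-1$, then the flag and $z_u$ determine the candidate. Part 2 gives
$\sum_ub_u\le n\mu s^{1/2}$, so the same final bound holds. Put
$d_u=3b_us^{-1+2\gamma}$. Then $\sum_ud_u\le3n\mu s^{-\gamma}\le3n\mu/\ell^{20}$.

Fix $u$ and $a$, and let $t=\lceil\ell^3+d_u\rceil$. There are at most $b_u^t/t!$ sets of
$t$ candidates of distinct colours with head $u$ and $z_u=a$. By (\ref{eqn:dense}), the
probability that all members of some such set fit $x$ is at most
$$\frac{(b_us^{-1+\gamma})^t}{t!}\le\Big(\frac{3b_us^{-1+\gamma}}t\Big)^t
\le s^{-\gamma t}\le s^{-\ell^2}.$$
There are at most $m|\Gamma|\le s^{\kappa\ell+r}$ pairs $(u,a)$, so with probability at
least $3/4$ this happens for none of them. True flags with the same head $u$ have distinct
colours, and their candidates all have $z_u=\C(x)_u$. The claim follows.
\end{proof}

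These claims give the main lemma.

\begin{lemma}
\label{lem:main}
If there is a stage of order $k$, then there is one of order $k+1$.
\end{lemma}
\begin{proof}
Split the free colours into at most $\ell^2$ blocks of size at most $2n/\ell^2$. At least
half of the $x\in\cX_1$ satisfy both Claim~\ref{claim:few} and Claim~\ref{claim:heads}.
Take such an $x$. Since $|F_1|=O(n/\ell)$, Claim~\ref{claim:sample} gives it $\Omega(n\mu)$
surviving true flags of free colour. Some block contains the colours of
$\Omega(n\mu/\ell^2)$ of them. By Claim~\ref{claim:heads}, the number of distinct heads of
these flags is at least
$$\frac{\Omega(n\mu/\ell^2)-3n\mu/\ell^{20}}{\ell^3}\ge\frac{n\mu}{\ell^6}.$$
Keep the messages with the most common block $I$, and among them those with the most common
value of $x_I$. They form $\cX'$. Put $F'=F_1\cup I$ and $N'=\lceil n\mu/\ell^6\rceil$. Let
$L'$ consist of the pairs $(u,z_u)$, taken over all candidates with colour in $I$ that fit
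$x$, where $u$ is the head. This list depends only on $x_I$, so it is the same for all
$x\in\cX'$.

We check the four parts of Definition~\ref{def:stage}.

{\bf Part 1:} We added at most $n/\ell^8+2n/\ell^2\le3n/\ell^2$ coordinates to $F$. The
deficiency grew by at most $O(n/\ell^{20})+O(\log\ell)\le n/\ell^{10}$.

{\bf Part 2:} Each head $u$ counted above lies in $P(x)$ and has $(u,\C(x)_u)\in L'$.

{\bf Part 3:} By Claim~\ref{claim:sample} and (\ref{eqn:gamma}), at most
$n\mu s^{(2k+3)\gamma}\le N's^{2(k+2)\gamma}$ positions occur in $L'$.

{\bf Part 4:} Claim~\ref{claim:few} and (\ref{eqn:gamma}) give
\begin{equation}
\label{eqn:update}
w'\le w+(q-1-j)r-1+3\gamma,\qquad\nu'\ge\nu+1-j\alpha-\gamma .
\end{equation}
By (\ref{eqn:gain}), the left side of (\ref{eqn:pot}) therefore changes by at most
$$(q-1)r-r/\alpha-1+3\gamma+r\gamma/\alpha\le-G+(3+rq)\gamma\le-G/2.$$
\end{proof}

\begin{proof} {\bf[Theorem~\ref{thm:main}]}
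Take $\cX=\cX_0$, $F=\emptyset$, $L=[m]\times\Gamma$ and $N=\lceil\delta m\rceil$. Parts 1
to 3 of Definition~\ref{def:stage} hold with $k=0$. Also $w\le r+\gamma$ and
$\nu\ge1+\alpha-2\gamma$, so the left side of (\ref{eqn:pot}) is at most
$(1+2rq)\gamma\le G/4$. This is a stage of order $0$. By Lemma~\ref{lem:main} there are
stages of every order, contradicting (\ref{eqn:order}). Hence
$m>n^{1+\alpha-\gamma}\ge n^{\kappa-O(\gamma)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:all}}
Let $s_0=2^{\sqrt{\log n\log\log n}}$. If $s\ge s_0$, apply Theorem~\ref{thm:main} with
$R=1$. So let $s<s_0$. We may assume $m\le n^2$. We may also assume $m\ge n$: repetition
turns a shorter code into one of length between $n$ and $2n$, which the bound below rules
out.

Name two symbols of $\Sigma$ as $0$ and $1$, and let $x$ be uniform in $\{0,1\}^n$. Draw runs
as in Lemma~\ref{lem:normal}, now with $\eta=1-2\epsilon$, and let $E$ be the family of
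isolated runs. In variables $\xi_{u,a}$, for $u\in[m]$ and $a\in\Sigma$, define
$$\psi_i(\xi)=\sum_{e\in E:\,i(e)=i}\ \ \sum_{z:\,f_e(z)=1}\ \prod_{u\in V(e)}\xi_{u,z_u}.$$
Edges of one colour are disjoint. So the coefficients are $0$ or $1$, and each variable
occurs in at most $s^{q-1}$ monomials of $\psi_i$.

Let $\xi(x)$ be the indicator vector of the pairs $(u,\C(x)_u)$. Then $\psi_i(\xi(x))$ counts
the isolated runs for $i$ that output $1$. A run is counted with probability at least
$1-\epsilon-\eta/2$ if $x_i=1$, and at most $\epsilon$ if $x_i=0$. For some choice of the
coins, therefore,
$$\E_x\sum_i(2x_i-1)\psi_i(\xi(x))\ge\eta tn/4=\Omega(nm).$$
Given Gaussians $g_i$, take $x_i=1$ exactly when $g_i>0$. The sign of $g_i$ is independent of
$|g_i|$, so the expected maximum in Fact~\ref{fact:bg} is $\Omega(nm)$. That fact, with $ms$
variables, gives
$$n=O\big(s^{2q+1}m^{1-1/\lceil q/2\rceil}\log(ms)\big).$$
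Since $\lceil q/2\rceil\le q-1$ and $s<s_0$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:limit}}
{\bf Part 1:} We run the argument of Section~\ref{sec:main} with $h$ in place of list sizes.
Write $h(A|B)=h(A\cup B)-h(B)$. By $3$-consistency, $h$ obeys Shannon's inequalities. Take
$\gamma=20\log\ell/\ell$, and define $G,\alpha,p$ as before. Suppose
$m\le n^{1+\alpha-\gamma}$. By taking several copies of all positions and edges, we may assume
that $m$ is at least half of this.

A stage of order $k$ now consists of a set $Z=X_FY_U$, with $|F|\le3kn/\ell^2$ and
$|U|\le kn/\ell^{10}$, and $N=n^\nu\ge1$ positions $v$ with $h(Y_v|Z)\le w$, where
(\ref{eqn:pot}) holds. As before this implies (\ref{eqn:order}). A stage of order $0$ is given
by $Z=\emptyset$, $N=m$ and $w=r$.

Given a stage, define $j$, $\mu$ and the true flags as before, using all edges of
$M_1,\dots,M_n$. The proof of Claim~\ref{claim:sample} gives a set $S$ of $O(n/\ell^{20})$
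positions such that $\Omega(n)$ colours each have $\Omega(\mu)$ surviving true flags. Call
$i\notin F$ {\em fresh} if $h(X_i|ZY_SX_1\dots X_{i-1})\ge1-\gamma$. These quantities are at
most $1$, and their sum over $i\notin F$ is at least $n-|F|-r|U\cup S|$. So all but
$O(n/\ell)$ colours are fresh. By the chain rule, $h(X_J|ZY_S)\ge(1-\gamma)|J|$ for every set
$J$ of fresh colours.

Suppose that $t$ surviving true flags of fresh colours share a head. Given $ZY_S$ and the head,
each has entropy at most $1-3G/4$. This follows from (\ref{eqn:cheap}) if $j<q-1$, and the
entropy is $0$ otherwise. Together they determine $t$ distinct message symbols. Hence
$$(1-\gamma)t\le r+(1-3G/4)t,$$
and $t\le r/\gamma\le r\ell$. So some block $I$ of at most $2n/\ell^2$ fresh colours supplies at
least $n\mu/\ell^6$ distinct heads. If $u$ is such a head, on an edge $e$ of colour $i$, then
$$h(Y_u|ZY_SX_I)\le h(Y_e|ZY_S)-h(X_i|ZY_S)\le w+(q-1-j)r-1+\gamma.$$
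Thus (\ref{eqn:update}) holds with $Z'=ZY_SX_I$, and we have a stage of the next order. This
contradicts (\ref{eqn:order}) as before, so $m\ge n^{\kappa-O(\gamma)}=n^\kappa/\ell^{O(1)}$.
\medskip

\noindent{\bf Part 2:} We use a linear system in which small sets of equations cannot interact
much. Let $R=a/b$ with positive integers $a,b$, and put
$$R'=R+1/\ell<q-1,\qquad B=\lceil q^2n\ell\rceil,\qquad T=\lceil KB\ell\rceil .$$
Let $m$ be the least multiple of $q$ above $C_0Tn^{1/(q-1-R')}$, for a large constant $C_0$.
Since $n^{1/\ell}=2$, we have $m=O(Kn^\kappa\ell^2)$. For a set $D$ of coloured edges, let $V(D)$
be the set of their positions.

\begin{claim}
\label{claim:sparse}
There are partitions $M_1,\dots,M_n$ such that $|V(D)|\ge R'|D|$ for every set $D$ of at most
$2T$ edges.
\end{claim}
\begin{proof}
Choose the partitions independently and uniformly. For $t\le2T$, any $t$ given coloured $q$-sets
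are all edges with probability at most $(O(m^{1-q}))^t$. The probability that some
$\lfloor R't\rfloor$ positions contain $t$ edges is therefore at most
$$\big(O(m/t)\big)^{R't}\big(O(nt^{q-1})\big)^t\big(O(m^{1-q})\big)^t
=\Big(O\big(n(t/m)^{q-1-R'}\big)\Big)^t\le3^{-t}.$$
The sum over $t\ge1$ is less than $1$.
\end{proof}

Let $X_i$ range over $\F^a$ and $Y_u$ over $\F^b$, for a large finite field $\F$. To an edge $e$
of colour $i$ attach the $a$ equations $X_i=\sum_{u\in e}Q_{e,u}Y_u$. Choose the matrices
$Q_{e,u}$ generically: in the coefficient matrix of the $Y$ variables, every minor that is a
non-zero polynomial in their entries is to be non-zero. By the deficiency form of Hall's theorem,
for any set $U$ of positions, the linear combinations of the equations of $D$ in which all $Y_u$
with $u\notin U$ cancel form a space of dimension
\begin{equation}
\label{eqn:hall}
b\cdot\max_{D'\subseteq D}\big(R|D'|-|V(D')\setminus U|\big).
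\end{equation}
For a set $A$ of symbols, let $\dim_D(A)$ be the dimension of the projection onto $A$ of the
solution space of the equations of $D$. It can only decrease as $D$ grows. Define
$$h(A)=\min\Big(n,\ \frac1a\min_{|D|\le T}\dim_D(A)\Big).$$

Clearly $h$ is monotone and $h(Y_u)\le1/R$. For $U=\emptyset$ and $|D|\le T$, the dimension
(\ref{eqn:hall}) is $0$ by Claim~\ref{claim:sparse}. So every value of $X_{[n]}$ extends to a
solution. This gives $h(X_I)=|I|$ and $h(X_{[n]}Y_{[m]})=n$. The next claim handles large and
small sets of positions in turn.

\begin{claim}
\label{claim:closure}
Let $U\subseteq[m]$.
\begin{enumerate}
\item If $|U|\ge B$, then $h(Y_U)=n$.
\item If $|U|\le KB$, there is a set $D^*$ of at most $T$ edges such that
$\dim_{D\cup D^*}(A)=\dim_{D^*}(A)$ for all $A\subseteq X_{[n]}Y_U$ and $|D|\le T$. In
particular $h(A)=\min(n,\dim_{D^*}(A)/a)$ for these $A$.
\end{enumerate}
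\end{claim}
\begin{proof}
For $|D'|\le T$, Claim~\ref{claim:sparse} gives
$$R|D'|\le(R/R')|V(D')|\le(R/R')|U|+|V(D')\setminus U|.$$
By (\ref{eqn:hall}), a set $D$ of at most $T$ edges forces at most $b|U|R/R'$ independent relations
on $Y_U$. Hence $\dim_D(Y_U)\ge b|U|/(R'\ell)$, which is at least $an$ when $|U|\ge B$.

For the second part, let $D^*$ maximize $R|D|-|V(D)\setminus U|$ over $|D|\le2T$. The maximum is
non-negative, so $R|D^*|\ge R'|D^*|-|U|$ and $|D^*|\le\ell|U|\le T$. Put $U^*=U\cup V(D^*)$, and let
$|D|\le T$. By maximality, every $D'\subseteq D\setminus D^*$ has $|V(D')\setminus U^*|\ge R|D'|$. By
(\ref{eqn:hall}), the equations of $D\setminus D^*$ are independent in the variables $Y_u$ with
$u\notin U^*$. So any solution of $D^*$ can be made a solution of $D\cup D^*$ by changing only those
variables.
\end{proof}

Let $e\in M_i$. Apply the second part with $U=e$ and $D=\{e\}$. In every solution of $D^*\cup\{e\}$,
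the value of $Y_e$ determines $X_i$. So $h(X_iY_e)=h(Y_e)$, and we have a pseudo-code.

Finally, take any $A_1,\dots,A_K$. If some $A_j$ has more than $B$ code symbols, keep only $B$ of
them. By the first part of Claim~\ref{claim:closure}, this changes $h$ on no union of the $A_j$. At
most $KB$ positions now occur, so the second part gives one set $D^*$ for all these unions. Its
solution space has dimension at least $an$. Choose a generic subspace of dimension $an$, enlarging
$\F$ if necessary. Its projection onto each union $A$ has dimension
$\min(an,\dim_{D^*}(A))=a\,h(A)$. Let $T_j$ be the projection onto $A_j$ of a uniform element of this
subspace. These variables show $K$-consistency, with $\lambda=a\log|\F|$. \qed

\section{Conclusion}
At every constant symbol rate below $q-1$, and over large alphabets, the growth argument
of~\cite{Jain} improves the Katz--Trevisan exponent and tolerates constant error. The exponent it
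reaches is the best that information inequalities in few variables can give, when they are applied to
the message and code symbols.

Two questions remain open. First, we obtain the full exponent for adaptive decoders only when
$|\Sigma|$ is superpolynomial in $n$, and we do not know whether this is needed. Second, our
pseudo-codes are not codes, so we have not shown that Theorem~\ref{thm:main} is tight. Binary
three-probe codes obey a near-cubic bound~\cite{AGKM}. By Theorem~\ref{thm:limit}, an entropy proof of
that bound over all alphabets would need an information inequality in $n^{1-o(1)}$ variables.

\end{document}
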